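# How Long Does Shuffling Help? Tight Communication Complexity of Nonconvex Learning with Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training systems usually shuffle their data before dividing it among agents, in the hope that local computation can then replace communication. For nonconvex objectives, however, existing communication lower bounds let an adversary place the data, and it has been unclear how much a random placement saves. In this paper, we answer this question up to logarithmic factors. We consider $N=mn$ mean-square $L$-smooth functions, divided at random among $m\ge2$ agents, with initial gap $\Delta$. With $T=L\Delta/\epsilon^2$, the dimension-free number of rounds needed to find an $\epsilon$-stationary point is
$$\tilde\Theta\Big(1+\frac{T}{\sqrt n}+\min\Big\{T,\ \frac{T^2}{n},\ \frac{T^{4/3}}{N^{1/3}}\Big\}\Big).$$
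Our results have two parts: i) a variance-reduced algorithm, FRESH, attains this bound; ii) a matching lower bound holds for randomized algorithms with arbitrary messages and any dimension-independent number of local queries. In particular, the benefit of shuffling wears off. Once $T\ge N$, gradient descent is optimal up to logarithmic factors, even if every component is individually smooth.

## 1 Introduction

Communication is a main cost of learning over networks. A standard remedy is to let each agent take many local steps between two exchanges. If the data are placed adversarially, this does not help: order $T=L\Delta/\epsilon^2$ rounds are needed, as for gradient descent. If the data are shuffled, the local and global Hessians at a fixed point differ by roughly $L/\sqrt n$. This suggests that $T/\sqrt n$ rounds should suffice.

Two challenges arise in deciding whether this prediction is correct. First, the iterates depend on the partition, so concentration at a fixed point says little about a long run in high dimension. Second, a hard instance must be fixed before the partition is drawn, so it cannot assign consecutive pieces of a hard function to different agents. Arjevani and Shamir [2] already observed both issues for convex problems. Their lower bounds do not cover random partitions, and they note that the faster methods for random partitions limit how often each data point is used.

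We show that, for nonconvex problems, such a limit is unavoidable. An objective can record which samples were used together, infer where they are stored, and then behave as if it had been placed adversarially. Our contributions are as follows.

- We propose FRESH (**f**resh-sample **r**ecursive **e**stimation on **sh**uffled data). Up to a logarithm, its $R$ rounds are worth
$$\min\big\{R\sqrt n,\ R+\sqrt{nR}+N^{1/4}R^{3/4}\big\}$$
steps of gradient descent.
- We prove that no algorithm does better, up to logarithmic factors. The main tool converts an adaptive game on sample indices into a smooth finite sum.
- We show that, in long runs on rings and tori, shuffling does not remove the factor of the network diameter either.

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The Appendix constructs the hard functions.

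## 2 Related Work

**Table 1.** Rounds needed for nonconvex problems, with $T=L\Delta/\epsilon^2$.

| Result | Data placement | Rounds |
|---|---|---|
| Gradient descent | arbitrary | $O(T)$ |
| Local methods [13, 15] | $\delta$-similar Hessians everywhere | $O(1+\delta\Delta/\epsilon^2)$ |
| Lower bound [15] | adversarial, $\delta$-similar | $\Omega(\delta\Delta/\epsilon^2)$ |
| **This paper** | random | $\tilde\Theta(1+T/\sqrt n+\min\{T,T^2/n,T^{4/3}/N^{1/3}\})$ |

**1) Distributed Learning with Similar Data:** Hessian similarity reduces communication for convex [2, 8, 18] and nonconvex [13, 15] problems. Deriving it from random sampling requires uniform concentration, and hence bounded dimension or additional structure. Lee et al. [10] and Shamir [17] instead run variance reduction on unused local samples, an idea that FRESH also uses. Lee et al. also prove a lower bound for randomly partitioned strongly convex sums. The first of our three games is in the spirit of their argument. Diameter lower bounds for nonconvex learning [12] use adversarial placements.

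**2) Variance Reduction and Oracle Lower Bounds:** Our estimator combines the recursion of SARAH and SPIDER [14, 6] with nested, tree-shaped batches [20, 3]. Sequential finite-sum lower bounds appear in [6] and, under individual smoothness, in [16]. We use the chain and random-rotation methods of [4, 19].

**3) Adaptive Overfitting:** Adaptive queries can identify a sample [7], and gradient methods can overfit in high dimension [1]. In our setting, a single smooth function must carry out the identification without giving away a shortcut through its gradients. We achieve this with Kashin subspaces [9] and a finite de Finetti theorem [5]. The function then learns the placement by weighted majority [11].

## 3 System Model and Problem Formulation

**1) Problem Formulation:** We seek a stationary point of
$$F(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad x\in\mathbb R^d,\quad N=mn,\quad m\ge2 .$$

**Assumption 1.** For all $x,x'$, we have $\frac1N\sum_j\|\nabla f_j(x)-\nabla f_j(x')\|^2\le L^2\|x-x'\|^2$. Moreover, $F(0)-\inf F\le\Delta$.

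The functions are fixed first. Then $[N]$ is partitioned uniformly at random into sets $D_1,\dots,D_m$ of size $n$.

**2) Communication Model:** In each round, agent $i$ adaptively queries values and gradients of the $f_j$, $j\in D_i$, at arbitrary points. It then broadcasts an arbitrary message. The output $\hat x$ is computed from the messages. Agents may share randomness and may know the sets $D_i$.

The total number of queries is at most some $Q<\infty$, which may depend on every parameter except $d$. Without such a restriction, agents could tabulate and transmit their functions.

**Definition 1 (Communication Complexity).** The communication complexity is the least $R\ge1$ for which some $R$-round algorithm achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance satisfying Assumption 1, in every dimension.

Throughout, $c$ and $C$ denote positive absolute constants, and
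$$K=\min\Big\{n,\ \max\big\{1,\ n/R,\ \sqrt{N/R}\big\}\Big\}.$$

## 4 The FRESH Algorithm

### 4.1 Algorithm Description

Let $R\ge2$, and let $q$ be the largest power of two with $q\le\sqrt K$. Each agent arranges its components in $n$ slots in random order. FRESH starts at $0$ and runs $\lfloor R/2\rfloor$ epochs of two rounds each.

- *Step 1 (Full gradient):* The agents compute $v_0=\nabla F(x_0)$ at the current point $x_0$.
- *Step 2 (Local steps):* The first agent $i$ with at least $q^2/2$ unused slots becomes the leader. It computes and broadcasts $x_{t+1}=x_t-\eta v_t/\|v_t\|$ for $0\le t<q$, with $0/0=0$. The next epoch starts at $x_q$.
- *Step 3 (Estimator used in Step 2):* For $t\ge1$, let $h$ be the largest power of two dividing $t$, and put $\delta_j=\nabla f_j(x_t)-\nabla f_j(x_{t-h})$. Let $U$ contain the indices used in all earlier batches, and let the batch $B$ consist of the leader's next $h^2$ unused indices. Set
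$$v_t=v_{t-h}+\frac1N\sum_{j\in U\cap D_i}\delta_j+\frac{N-|U|}{Nh^2}\sum_{j\in B}\delta_j .$$

The output is uniform among the $q\lfloor R/2\rfloor$ points from which a step was taken.

### 4.2 Convergence Results of FRESH

**Lemma 1.** A leader always exists, and $\mathbb E\|v_t-\nabla F(x_t)\|\le2L\eta\log_2q$.

**Theorem 1 (Convergence of FRESH).** Under Assumption 1, a suitable step size $\eta$ gives
$$\mathbb E\|\nabla F(\hat x)\|\le10\sqrt{\frac{L\Delta\,\log_2(2n)}{R\sqrt K}} .$$

**Remark 1.** The two nontrivial terms in $K$ correspond to two ways of handling used samples. If $q^2R\le n$, one agent holds all of them and treats them exactly. If $q^4R\le N$, they are few enough to ignore.

### 4.3 Proofs of the Convergence Results

*Step 1) Proof of Lemma 1.* The case $q=1$ is immediate. Otherwise $q^2\le n$, and either $q^2R\le n$ or $q^4R\le N$.

An epoch uses $q(q-1)/2$ slots, so $|U|\le q^2R/4\le N/4$ throughout. An agent that cannot lead has used more than $n/2$ slots, so a leader exists. If $q^2R\le n$, agent 1 always leads.

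Full gradients do not depend on the partition. The iterates are therefore determined by the indices in the used slots. Conditional on those indices, $B$ is a uniform subset of $[N]\setminus U$. Since $\|x_t-x_{t-h}\|\le h\eta$, the increment $v_t-v_{t-h}$ has variance at most
$$\frac1{Nh^2}\sum_j\|\delta_j\|^2\le L^2\eta^2 .$$
Its bias is $-\frac1N\sum_{j\in U\setminus D_i}\delta_j$. This vanishes if $q^2R\le n$. Otherwise, by Cauchy–Schwarz, its norm is at most $\sqrt{|U|/N}\,Lh\eta\le L\eta$. Finally, $v_t-v_0$ is a sum of at most $\log_2q$ increments. ∎

*Step 2) Proof of Theorem 1.* Since $F$ is $L$-smooth,
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+L\eta^2/2 .$$
Summing over all $T'=q\lfloor R/2\rfloor\ge R\sqrt K/6$ steps gives
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\eta T'}+4L\eta\log_2(2n).$$
Choose $\eta$ to equalize the two terms. ∎

## 5 The Matching Lower Bound

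### 5.1 Game Description

A *game* of depth $\ell$ is a rooted tree. Each position $w$ of depth less than $\ell$ carries an *offer*: disjoint nonempty sets $A_1,\dots,A_k\subseteq[N]$, called lanes. The number $k$ is a power of two and may depend on $w$.

An *answer* is a partial map $\sigma$ on $[k]$, defined on at least $k/2$ lanes, with $\sigma(p)\in A_p\cup\{\bot\}$. The children of $w$ are the positions $w\sigma$. A *play* is a path from the root to depth $\ell$. The *sparsity* of the game is the largest value of $N/|A_p|$.

For a subset $S$ of a lane $A$, define its available letters by
$$\mathrm{Let}(S)=\begin{cases}S,&|S|\le0.9|A|,\\ S\cup\{\bot\},&\text{otherwise.}\end{cases}$$
An answer is *local to agent $i$* if $\sigma(p)\in\mathrm{Let}(A_p\cap D_i)$ wherever $\sigma$ is defined.

A *schedule* is a string over $[m]\cup\{*\}$ with at most $2R$ stars and at most $3R$ runs of equal symbols. A play is *$R$-local* if, for some schedule $i_1,\dots,i_\ell$, its $t$-th answer is local to $i_t$ whenever $i_t\ne*$.

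### 5.2 Lower Bound Results

**1) Supporting Lemmas:** The first lemma converts games into optimization problems. It is proved in the Appendix.

**Lemma 2.** Fix $L,\Delta,Q$ and a game of depth $\ell$ and sparsity $\kappa$. There is a random instance satisfying Assumption 1, with $\sqrt\kappa L$-smooth components, that has the following property. For any sets $D_1,\dots,D_m$, possibly overlapping, that admit no $R$-local play, every $R$-round algorithm with at most $Q$ queries satisfies, with probability at least $0.9$,
$$\|\nabla F(\hat x)\|^2\ge\frac{L\Delta}{C\ell\sqrt\kappa\,\log^C(2N)} .$$

The second lemma shows that a game can learn a placement with a short description. Let $B_1,\dots,B_b\subseteq[N]$ be disjoint blocks of equal size, where $b\le1000R$. A *chart* $\chi$ assigns to each agent $i$ a set $\chi(i)$ of at most $0.6b$ blocks. It is *correct* if every $D_i$ meets only blocks in $\chi(i)$.

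**Lemma 3.** For any set $\mathcal X$ of at most $(m+1)^b$ charts, there is a game of depth $O(R\log(2mR))$ and sparsity at most $4N/(b|B_1|)$ that has no $R$-local play whenever $\mathcal X$ contains a correct chart.

**2) Main Results:**

**Theorem 2 (Lower Bound).** For every $R$-round algorithm there is an instance satisfying Assumption 1 such that, with probability at least $3/4$ over the partition and the algorithm,
$$\|\nabla F(\hat x)\|^2\ge\frac{L\Delta}{CR\sqrt K\,\log^C(2NR)} .$$
If $R\ge N$, every component can be taken $L$-smooth.

Solving $R\sqrt K=T$ for $R$ in Theorems 1 and 2 gives the following.

**Corollary 3.** For $T=L\Delta/\epsilon^2\ge1$, the communication complexity is
$$1+T/\sqrt n+\min\{T,\ T^2/n,\ T^{4/3}/N^{1/3}\}$$
up to factors polylogarithmic in $NT$.

**Corollary 4.** Suppose that agents can send messages only to their neighbors in a graph, and that every ball of some integer radius $\rho\ge1$ contains at most $m/2$ agents. If $R\ge\rho N$, then every $R$-round algorithm has $\|\nabla F(\hat x)\|^2=\tilde\Omega(\rho L\Delta/R)$ with probability at least $3/4$ on some instance with $L$-smooth components.

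**Remark 2.** On large rings and tori of fixed dimension, $\rho$ can be taken proportional to the diameter. Gradient descent over a spanning tree then matches Corollary 4.

### 5.3 Proofs of the Lower Bound Results

*Step 1) Proof of Lemma 3.* A hypothesis consists of a chart $\chi\in\mathcal X$ and a schedule of length $\ell$. There are at most $(m+1)^b((m+1)\ell)^{3R}$ hypotheses. Give each one weight 1.

At move $t$, consider the hypotheses with $i_t\neq*$. The *score* of a block is the fraction of their weight for which the block lies in $\chi(i_t)$, or zero if they have no weight. The average score is at most $0.6$, so at least $b/4$ blocks have score at most $0.8$. Offer the union of those blocks as a single lane, and update the weights as follows.

- If $i_t=*$, multiply the weight by $0.9$.
- If $i_t\ne*$ and the answer is an index, keep the hypothesis only if $\chi(i_t)$ contains the block of that index.
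- If $i_t\ne*$ and the answer is $\bot$, keep the hypothesis only if $\chi(i_t)$ contains more than a $0.9$ fraction of the offered blocks.

The second rule keeps at most a $0.8$ fraction of the weight concerned. By Markov's inequality, the third keeps at most $8/9$. Hence every move multiplies the total weight by at most $0.9$.

A correct chart, paired with the schedule of an $R$-local play, is never discarded and retains weight at least $0.9^{2R}$. Such a play would therefore imply
$$0.9^{2R}\le0.9^{\ell}(m+1)^{1000R}((m+1)\ell)^{3R}.$$
This is false for $\ell=\lceil CR\log(2mR)\rceil$. ∎

*Step 2) Three games.* Put $K_1=\max\{1,n/R,\sqrt{N/R}\}$. We construct a game of depth $O(R\log(2mR))$ and sparsity $O(K)$ that has no $R$-local play with probability at least $0.9$ over the partition.

**Case A: $n\le K_1$.** At depth $t$, offer one uniformly random set of size $\lfloor m/2\rfloor$, drawn independently for each $t$. The sparsity is at most $3n$.

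Given the partition, each offer meets $D_i$ with probability at most $1/2$. With probability at least $0.9$, no agent meets $s=\lceil\log_2(10m\ell)\rceil$ consecutive offers. An $R$-local play then has length at most $2R+3Rs$, which is less than $\ell=\lceil CR\log(2mR)\rceil$. Fix the offers by averaging.

**Case B: $n>K_1$, and $m<20$ or $N<100R$.** Take $b=\min\{N,1000R\}$ fixed singletons as blocks. Let $\mathcal X$ consist of all assignments of these blocks to agents in which each agent receives at most $0.6b$.

If $b=N$, the true assignment belongs to $\mathcal X$. Otherwise, the agents' counts have means at most $b/2$ and variances summing to at most $b$. By Chebyshev's inequality, the true assignment then lies outside $\mathcal X$ with probability at most $100/b\le0.1$. Lemma 3 gives sparsity $4N/b=O(K_1)$.

**Case C: $n>K_1$, $m\ge20$ and $N\ge100R$.** Let $k$ be the smallest power of two with $k\ge K_1$. Then $10\le k\le N/(5R)$. The game has two phases.

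The first phase has $b=10R$ moves and builds one block of size $k/4$ per move. At most $N/2$ indices ever enter blocks. At each move, offer $k$ lanes of size $\lfloor N/(2k)\rfloor\ge N/(4k)$, disjoint from all earlier blocks. If the answer contains at least $k/4$ indices, let $k/4$ of them form the next block. Otherwise, form it from arbitrary indices outside earlier blocks.

Consider an $R$-local play. An agent holds more than a $0.9$ fraction of at most $4k/(0.9m)\le k/4$ lanes. An answer local to agent $i$ therefore contains at least $k/4$ indices, and its block lies inside $D_i$.

Label each block by its schedule symbol. At most $2R$ blocks have label $*$, and at most $4n/k\le4R$ have label $i$. Hence
$$\chi(i)=\{\text{blocks labelled } i\text{ or }*\}$$
is a correct chart. Let $\mathcal X$ contain all charts arising from labellings with these two bounds, and play the game of Lemma 3 as the second phase.

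A suffix of an $R$-local play is $R$-local, so no such play exists. Since $k^2\ge N/R$, the sparsity is at most $\max\{4k,\,16N/(10Rk)\}=4k$.

*Step 3) Proof of Theorem 2.* Apply Lemma 2 to the game of Step 2. The gradient bound holds with probability at least $0.81$, and averaging fixes the instance. If $R\ge N$, the sparsity is $O(1)$, so decreasing $L$ by a constant factor makes every component $L$-smooth. ∎

*Step 4) Proof of Corollary 4.* Give agent $i$ access to all components stored within distance $\rho$ of it. One broadcast round can then simulate $\rho$ network rounds, because during those rounds an agent is influenced only by its ball.

Use all $N$ singletons as blocks. Each of the at most $m^N$ placements defines a correct chart for itself, with $|\chi(i)|\le N/2$. Apply Lemmas 3 and 2 with $\lceil R/\rho\rceil$ rounds, sparsity at most 4, and smoothness parameter $L/2$. ∎

## 6 Conclusion

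We determined, up to logarithmic factors, the communication complexity of nonconvex finite-sum optimization with randomly partitioned data. The speedup from shuffling starts at $\sqrt n$, decays polynomially with the number of rounds, and disappears after $N$ rounds.

Our hard instances have extremely large dimension, and it would be useful to know how large the dimension must be. The exact trade-off for individually smooth components when $R<N$ also remains open.

## Appendix A: Proof of Lemma 2

The construction works as follows. Every component in a lane reveals a common direction plus a private one. The common direction keeps the average gradient large. Repeated tensor squaring amplifies the private part until an index can be read from it. Indices from different lanes are then merged into an answer, which reveals the next position of the game.

### Step 1: Reading an index

We use two published results.

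- **Kashin [9].** There is an absolute $c_0\in(0,1]$ such that every $\mathbb R^g$ has a subspace of dimension at least $0.95g$ on which $\|x\|_1\ge c_0\sqrt g\|x\|$.
- **Finite de Finetti theorem [5].** Given a permutation-invariant density matrix on $(\mathbb C^{d'})^{\otimes P}$, its marginal on $r$ factors is within $4d'^2r/P$ in trace norm of $\int\varrho^{\otimes r}d\nu(\varrho)$, for some probability measure $\nu$ on density matrices. A density matrix is a positive semidefinite matrix of trace one.

Fix a lane $A$ with $|A|=g$, and write $\mathbb E_j$ for the average over $j\in A$. Let $W\subseteq\mathbb R^A$ be a Kashin subspace, and let $t_j$ be the projection of the $j$-th basis vector onto $W$. Then $\|t_j\|\le1$ and
$$\sum_jt_jt_j^\top=I_W,\qquad \mathbb E_j|\langle t_j,x\rangle|\ge c_0\|x\|/\sqrt g\quad(x\in W).\tag{1}$$

After decreasing $c_0$, there is $e\in W$ with $\|e\|\le2$ and
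$$\operatorname{dist}(e,\operatorname{span}\{t_j:j\in S\})\ge c_0\quad\text{whenever }|S|\le0.9g.\tag{2}$$
Indeed, take $e\sim\mathcal N(0,I_W/g)$. Each span has codimension at least $g/20$ in $W$. By the chi-square lower tail, (2) fails with probability at most $2^g(Cc_0^2)^{g/40}<1/2$. Also, $\|e\|>2$ with probability at most $1/4$.

Let $\mathcal H=\mathbb R\mu\oplus\bigoplus_{l\in A}W_l$ be an orthogonal sum, where $\|\mu\|=1$ and each $W_l$ is a copy of $W$. Let $e_l,t_{lj}\in W_l$ be the copies of $e,t_j$, and put $X_l=\mu+e_l$. For $S\subseteq A$, define
$$V(S)=\operatorname{span}\{X_l,t_{lj}:l,j\in S\},$$
with $\mu$ added to the span if $|S|>0.9g$.

Put $q_0=\lceil6g/c_0^2\rceil$ and $q_1=2gq_0$. Let $h=O(\log 2g)$ be the least integer with $2^h\ge1024(\dim\mathcal H)^2q_1/c_0^4$. For an operator $Y$ on $\mathcal H^{\otimes r}$, let $\mathrm{Av}[Y]$ apply $Y$ to $r$ distinct factors of $\mathcal H^{\otimes2^h}$, averaged over all ordered choices. With $T_{lj}=t_{lj}t_{lj}^\top$, define
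$$E_{lj}=\sum_{r=0}^{q_1-1}\mathrm{Av}\Big[\Big(I-\sum_{l'}T_{l'j}\Big)^{\otimes r}\otimes T_{lj}\Big],\qquad Z=\mathrm{Av}\big[(\mu\mu^\top)^{\otimes q_0}\big].$$
These operators are positive semidefinite, and telescoping gives $\sum_lE_{lj}\preceq I$.

**Lemma 4.** Write $V=V(S)^{\otimes2^h}$.

(a) If $j\in S$, then $E_{lj}V\subseteq V$. If also $l\notin S$, then $E_{lj}V=0$.

(b) If $|S|>0.9g$, then $ZV\subseteq V$. Otherwise, $\langle v,Zv\rangle\le\|v\|^2/8$ on $V$.

(c) For every unit $v\in\mathcal H^{\otimes2^h}$, either $\langle v,Zv\rangle\ge1/4$, or the vector $\big(\mathbb E_j\sqrt{\langle v,E_{lj}v\rangle}\big)_{l\in A}$ has norm at least $c_0^2/16$.

*Proof.* (a) For $j\in S$, the vector $t_{lj}$ lies in $V(S)$ if $l\in S$, and is orthogonal to $V(S)$ otherwise.

(b) The first claim holds because $\mu\in V(S)$. For the second, write a unit $x\in V(S)$ with coefficients $\xi_l$ on the $X_l$. By (2),
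$$\langle x,\mu\rangle^2\le g\sum_l\xi_l^2\le\frac{g}{c_0^2}\big(1-\langle x,\mu\rangle^2\big).$$
Thus the projection of $\mu$ onto $V(S)$ has squared norm at most $1-c_0^2/(2g)$. The $q_0$-th power of this number is at most $\exp(-3)<1/8$.

(c) Symmetrize $vv^\top$ over the factors and apply the de Finetti theorem with $r=q_1$. This gives a measure $\nu$ with error at most $c_0^4/256$.

For a density matrix $\varrho$, let $\theta_l$ be its trace on $W_l$, and put $\theta=\sum_l\theta_l$. If $\langle v,Zv\rangle<1/4$, then $\int(1-\theta)^{q_0}d\nu\le1/3$. Hence $\theta\ge1/(2q_0)$ with $\nu$-probability at least $1/3$.

Fix such a $\varrho$, and put $a_{lj}=t_{lj}^\top\varrho\,t_{lj}$ and $a_j=\sum_la_{lj}$. Diagonalize the real part of its $W_l$ block. Then (1) and Minkowski's inequality give
$$\mathbb E_ja_{lj}=\theta_l/g,\qquad\mathbb E_j\sqrt{a_{lj}}\ge c_0\sqrt{\theta_l/g}.$$
At most a $c_0^2/4$ fraction of the indices $j$ have $a_j>4\theta/(c_0^2g)$. By Cauchy–Schwarz, they contribute at most $\frac{c_0}2\sqrt{\theta_l/g}$ to the second average. For every other $j$, using $1/q_1\le\theta/g$,
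$$p_{lj}(\varrho):=a_{lj}\sum_{r<q_1}(1-a_j)^r\ge\frac{a_{lj}}{a_j+1/q_1}\ge\frac{c_0^2g}{5\theta}a_{lj}.$$
Consequently, $\sum_l\big(\mathbb E_j\sqrt{p_{lj}(\varrho)}\big)^2\ge c_0^4/20$.

Let $\bar p_{lj}=\int p_{lj}\,d\nu$. Minkowski's inequality shows that $(\mathbb E_j\sqrt{\bar p_{lj}})_l$ has norm at least $c_0^2/\sqrt{60}\ge c_0^2/8$. For each $j$, the trace-norm bound gives
$$\sum_l\Big(\sqrt{\langle v,E_{lj}v\rangle}-\sqrt{\bar p_{lj}}\Big)^2\le\sum_l\big|\langle v,E_{lj}v\rangle-\bar p_{lj}\big|\le c_0^4/256 .$$
The triangle inequality completes the proof. ∎

### Step 2: Cells and links

A *cell* is a Euclidean space with a cone $\Gamma$. The cone is either a nonnegative orthant or the set of symmetric positive semidefinite matrices in a space $E\otimes E$. In both cases, elements of $\Gamma$ have nonnegative inner products. The *rest points* of a cell are $0$ and the unit vectors of $\Gamma$.

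Fix a smooth radial cutoff $\beta$ with values in $[0,1]$, equal to 1 on the ball of radius 10, zero outside radius 20, and with $\|\nabla\beta\|\le1/5$. Let $\Gamma'=\{u\in\Gamma:\|u\|\le1/2\}$, and define
$$\Phi(u)=\tfrac12\|u\|^2+\beta(u)\big(\operatorname{dist}(u,\Gamma')^2-\|u\|^2\big).$$

Let $u_+$ be the projection of $u$ onto $\Gamma$, and let $u_-=u-u_+$. For $\|u\|\le10$, the gradient $\nabla\Phi(u)$ equals $u_--u_+$ if $\|u_+\|\le1/2$, and $u-u_+/\|u_+\|$ otherwise. The bracket in $\Phi$ is 1-Lipschitz and vanishes at $0$, so $\|\nabla\Phi(u)-u\|\le5$ everywhere. It follows that
$$\|\nabla\Phi(u)\|\ge\tfrac12\operatorname{dist}(u,\text{rest points}),\qquad\Phi(u)\ge\tfrac12\|u\|^2-\|u\|,\tag{3}$$
$$\langle\nabla\Phi(u),p\rangle\le0\quad\text{for }\|u\|\le1/2,\ p\in\Gamma.\tag{4}$$

A *link* has a head variable $u$, at most two tail variables $v_r$, and a kernel $\phi$. It is the function
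$$\beta(u,v)\,\phi(u,v)\prod_r\|v_r\|^2 .$$
Its gradient in a tail vanishes when that tail is zero. Its *push* is its gradient in $u$ at $u=0$. We use five kernels:

| Link | Kernel |
|---|---|
| Token of $j$ | $\langle u,X_j\otimes X_j\rangle$ |
| Square | $\langle u,v\otimes v\rangle$ |
| Test of $j$ | $\sum_{l\in A}u_l\sqrt{u_l^2+\langle v,E_{lj}v\rangle}+u_\bot\big(\langle v,Zv\rangle-\langle v,v\rangle/8\big)_+^2$ |
| Merge | $\langle u,v_1\otimes v_2\rangle$ |
| Output | $\langle u,v\rangle$ |

Every link is supported in a ball of radius 20 and has an $O(1)$-Lipschitz gradient. For the test link, this follows from two facts. The function $(z,p)\mapsto z\|(z,p)\|$ has Hessian norm at most 3 away from the origin. Also, $v\mapsto(E_{lj}^{1/2}v)_l$ is a contraction.

### Step 3: A gadget for one offer

Fix an offer $A_1,\dots,A_k$. Put $M=2+2\log_2k$ and $\mathcal L=\log(2N)$.

*Lanes.* Each lane has its own space $\mathcal H$ from Step 1. It has the semidefinite cells $\mathcal H^{\otimes2},\mathcal H^{\otimes4},\dots,\mathcal H^{\otimes2^h}$, followed by an orthant cell $\mathbb R^{A_p\cup\{\bot\}}$. Token links enter the first cell. Square links join consecutive semidefinite cells. Test links join the last semidefinite cell to the orthant cell, to which we assign *grade* $M$.

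*Merging.* Regard the lanes as the leaves of the tree of dyadic intervals of $[k]$. An interval $I$ with $|I|\ge2$ has one orthant cell of each grade $s\in[M]$. Its coordinates are the partial maps $\sigma$ on $I$, with $\sigma(p)\in A_p\cup\{\bot\}$, that have at least $s|I|/M$ entries. For every interval, grade 0 denotes the constant basis vector of the empty map, which is not a variable.

For each pair of grades $s_1,s_2$ of the two children of $I$, a merge link enters grade $\lfloor(s_1+s_2)/2\rfloor$ of $I$, provided this is positive. Here the tensor product of two basis vectors is the basis vector of the union of their maps. Finally, every root cell of grade at least $M/2$ has an output link into a vector $o$ indexed by answers.

*Scaling.* A cell $\mathsf c$ belonging to an interval $I$ has weight $\omega_{\mathsf c}^2=|I|/k$ and variable $y_{\mathsf c}=\omega_{\mathsf c}u_{\mathsf c}$. The vector $o$ has weight 1. Define
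$$G_j(y,o)=\sum_{\mathsf c}\omega_{\mathsf c}^2\Phi(u_{\mathsf c})-\gamma\sum_{\text{square, merge, output}}\omega_{\rm head}^2\cdot\text{link}-\frac\gamma k\sum_{p:\,j\in A_p}\frac N{|A_p|}\big(\text{token}_{p,j}+\text{test}_{p,j}\big),$$
where links are evaluated at the variables $u_{\mathsf c}$ and $o$, and $\gamma=c/\mathcal L^2$ for a small $c$.

In $\bar G=\frac1N\sum_jG_j$, each lane has one averaged token link and one averaged test link. Each cell then belongs to $O(\mathcal L)$ links.

**Lemma 5.** For every $y$,
$$\|\nabla_y\bar G(y,0)\|+\|(-\nabla_o\bar G(y,0))_+\|\ge\gamma^2/4 .$$

*Proof.* Suppose that $\|\nabla_y\bar G\|<\gamma^2/4$. Call a cell *good* if $\|\nabla_{y_{\mathsf c}}\bar G\|\le\gamma^2\omega_{\mathsf c}$. The remaining cells have total weight at most $1/16$. By (3), the variable $u_{\mathsf c}$ of a good cell is within $O(\gamma\mathcal L)$ of a rest point. Call the cell *off* if this point is zero, and *on* otherwise.

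When all tails of a link of $\bar G$ are rest points, its push lies in the cone of its head. If none of the tails is zero, the push has norm at least an absolute constant $c_1>0$. For test links this is Lemma 4(c). For token links, pair the push with $\mu\otimes\mu$. The other cases are immediate.

We claim the following propagation rule. Suppose that a cell and all tails of its incoming links are good, and that one incoming link has all its tails on. Then the cell is on.

Suppose instead that it is off. Move it and those tails to their rest points. The outgoing links now exert no force on it. The incoming pushes sum to a cone vector of norm at least $c_1$, whose direction we call $p$. Undoing the move changes the sum of link gradients by $O(\gamma\mathcal L^2)$. By (4),
$$\langle-\nabla_{y_{\mathsf c}}\bar G,p\rangle/\omega_{\mathsf c}\ge\gamma\big(c_1-O(\gamma\mathcal L^2)\big)>\gamma^2,$$
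which contradicts goodness.

Call an interval good if all its cells are good. Its *value* is its largest grade that is on, or zero if there is none or the interval is not good. By the propagation rule, a good lane has value $M$. A good interval with good children has value at least their average value minus $1/2$.

The intervals that are not good, together with their parents, satisfy $\sum|I|/k\le3/16$. Averaging up the tree shows that the root has value at least
$$M-\tfrac3{16}M-\tfrac12\log_2k\ge M/2 .$$
All root cells are good, since they have weight 1. Thus $-\nabla_o\bar G/\gamma$ is within $O(\gamma\mathcal L^2)$ of a nonempty sum of nonnegative unit vectors. Its positive part has norm at least $1/2$. ∎

### Step 4: A function for the whole game

Define
$$H_j(\tau,y,o)=\tau^2G_j(y/\tau,o/\tau)-\tfrac12\|y\|^2,\qquad H_j(0,y,o)=0 .$$
Up to its coefficient, each term of $H_j$ has the form $\Psi(\omega\tau,z)$. Here $z$ collects at most three of the variables $y_{\mathsf c},o$, and $\Psi(s,z)=s^2\psi(z/s)$ for an $O(1)$-smooth $\psi$ supported in a ball of radius $O(1)$.

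The gradient of $\Psi$ is $s$ times an $O(1)$-Lipschitz function of $z/s$ with support of radius $O(1)$. Hence it is $O(1)$-Lipschitz and has norm $O(|s|)$.

In $\bar H=\frac1N\sum_jH_j$, each variable other than $\tau$ occurs in $O(\mathcal L)$ terms, and the weights $\omega^2$ of all terms sum to $O(\mathcal L^3)$. By Cauchy–Schwarz, there is $\lambda=C\mathcal L^C\ge4/\gamma^2$ such that
$$\bar H\text{ is }\lambda\text{-smooth},\qquad\|\nabla\bar H\|\le\lambda|\tau|,\qquad|\bar H|\le\lambda\tau^2.\tag{5}$$
The same bounds hold for the part of $H_j$ that does not depend on $j$.

Give each position $w$ a scalar $a_w$, fixed to 1 at the root. For $t\ge1$, treat $a^t=(a_w)_{\operatorname{depth}(w)=t}$ as an orthant cell. Give each nonfinal position its own gadget $H_{w,j}$, with variables $y_w$.

Let $\pi$ be a smooth function with $\pi(a)=a$ on $[-2,2]$, $|\pi'|\le1$, and $|\pi|,|\pi''|=O(1)$. With $\alpha=c/\lambda^2$ and $x=(a,y)$, put
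$$f_j(x)=\sum_{t=1}^\ell\Phi(a^t)+\tfrac12\|y\|^2+\sum_wH_{w,j}\big(\alpha\pi(a_w),\,y_w,\,\alpha(a_{w\sigma})_\sigma\big).$$

The function $\varphi_j=f_j-\frac12\|x\|^2$ has bounded gradient. Each variable occurs in at most two gadgets. For a displacement $z$, the termwise bounds therefore give
$$\|\nabla\varphi_j(x+z)-\nabla\varphi_j(x)\|^2\le C\lambda^2\|z\|^2+C\!\!\sum_{w,p:\,j\in A_{w,p}}\!\frac{N^2}{|A_{w,p}|^2}\Big(\frac{z_{a_w}^2}{k_w}+\|z_{w,p}\|^2\Big)=:\|\Lambda_jz\|^2.\tag{6}$$
Here $z_{w,p}$ is the part of $z$ in lane $p$ of $w$. The matrix $\Lambda_j$ is diagonal and is scalar on each gadget cell. Since the lanes of an offer are disjoint,
$$\frac1N\sum_j\Lambda_j^2\preceq C(\lambda^2+\kappa)I,\qquad\|\Lambda_j\|\le C(\lambda+\kappa).\tag{7}$$

**Lemma 6.** The average $F$ satisfies $F(0)-\inf F\le\ell+1$. If $\|a^\ell\|\le1/2$, then $\|\nabla F(x)\|>\alpha^3$.

*Proof.* We have $\lambda\alpha^2\le1/4$. By (3) and (5), each level $t\ge1$ contributes at least $\frac14\|a^t\|^2-\|a^t\|\ge-1$ to $F$. The root gadget has absolute value at most $1/4$. This proves the first claim.

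Now suppose that $\|\nabla F(x)\|\le\alpha^3$. By (5), the gadgets contribute at most $\lambda\alpha^2(\|a^t\|+\|a^{t-1}\|)$ to the norm of the gradient in $a^t$. Applying (3) at a level of maximal norm gives $\max_t\|a^t\|\le2$. Applying it again shows that every $a^t$ is within $O(\lambda\alpha^2)$ of a rest point.

Let $t$ be the first level whose rest point is zero. It exists because $\|a^\ell\|\le1/2$. Let $\hat a$ be the nonnegative unit rest point near $a^{t-1}$.

Evaluate the gadgets of depth $t-1$ with $(\hat a,0)$ in place of $(a^{t-1},a^t)$. This changes their stacked gradients by $O(\lambda^2\alpha^3)$. At the new arguments, homogeneity and Lemma 5 give
$$\big\|(y_w+\nabla_y\bar H_w)_w\big\|+\big\|\big((-\nabla_o\bar H_w)_w\big)_+\big\|\ge\alpha/\lambda .\tag{8}$$

The first norm is at most $\alpha^3+O(\lambda^2\alpha^3)$. To bound the second, note that the gadgets of depth $t$ contribute $O(\lambda^2\alpha^4)$ to the gradient in $a^t$. By (4), every nonnegative unit vector $p$ satisfies
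$$\alpha^3\ge\langle-\nabla_{a^t}F,p\rangle\ge\alpha\big\langle(-\nabla_o\bar H_w)_w,p\big\rangle-O(\lambda^2\alpha^4).$$
So the second norm is at most $\alpha^2+O(\lambda^2\alpha^3)$. For small $c$, these bounds contradict (8). ∎

### Step 5: What the agents can discover

A *state* $\mathcal S$ assigns a subset $S_{w,p}\subseteq A_{w,p}$ to every lane of every position. The root is *reached*. A child $w\sigma$ is reached if $w$ is reached and $\sigma(p)\in\mathrm{Let}(S_{w,p})$ wherever $\sigma$ is defined. The state is *$j$-closed* if $j\in S_{w,p}$ whenever $w$ is reached and $j\in A_{w,p}$.

Define $\mathcal V(\mathcal S)$ as the direct sum, over reached positions $w$, of the following spaces:

- the coordinate $a_w$, unless $w$ is the root;
- the tensor powers of $V(S_{w,p})$ in the semidefinite cells of lane $p$;
- in each orthant cell of the gadget, the coordinates all of whose entries belong to the corresponding sets $\mathrm{Let}(S_{w,p})$.

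This subspace increases with $\mathcal S$, and its orthogonal projection commutes with every $\Lambda_j$.

Let $\mathcal S_0$ be the empty state. Let $\mathcal S_{r,i}$ be the smallest state containing $\mathcal S_{r-1}$ that is $j$-closed for all $j\in D_i$. Put $\mathcal S_r=\bigcup_i\mathcal S_{r,i}$. In all these states, only reached positions have nonempty sets.

**Lemma 7.** (a) If $\mathcal S$ is $j$-closed, then $\nabla\varphi_j$ maps $\mathcal V(\mathcal S)$ into itself.

(b) If $\mathcal S_R$ reaches depth $\ell$, then there is an $R$-local play.

*Proof.* (a) At an unreached position, $a_w=0$, so the gradient of $H_{w,j}$ vanishes. Cone projections preserve the listed subspaces, and hence so does $\nabla\Phi$. Cutoffs and norm factors have radial gradients.

It remains to check the kernels at reached positions. The square, merge and output kernels preserve the subspaces by their form. If $j\in A_{w,p}$, then $j\in S_{w,p}$, so the token lies in the subspace. For the test kernel, apply Lemma 4(a) and (b). In particular, the derivative in an unavailable letter is zero.

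(b) Let $w_0,\dots,w_\ell$ be a reached play. For each $r\in[R]$, the positions first reached in $\mathcal S_r$ form a possibly empty interval $w_s,\dots,w_{s'}$. Label moves $s$ and $s'$ with stars.

Suppose that $s'\ge s+2$. The position $w_{s'-1}$ has a nonempty set in $\mathcal S_r$, so it is reached in $\mathcal S_{r,i}$ for some $i$. For $s<t<s'$, the sets at $w_{t-1}$ were empty in $\mathcal S_{r-1}$. In $\mathcal S_{r,i}$, they therefore equal $A_{w_{t-1},p}\cap D_i$. Thus move $t$ is local to $i$, and we label it $i$.

Each $r$ contributes at most two stars and three runs. ∎

### Step 6: Arbitrary randomized algorithms

We first make the functions insensitive to small components outside their invariant subspaces. Write $P_V$ for the orthogonal projection onto $V$.

**Lemma 8.** Suppose that $\|\nabla\varphi(x+z)-\nabla\varphi(x)\|\le\|\Lambda z\|$, where $\Lambda$ is symmetric. Let $\mathcal F$ be a finite family of subspaces, each invariant under $\nabla\varphi$ and $\Lambda$. For every $\zeta>0$, there are $\delta>0$ and a function $\tilde\varphi$ such that:

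- $\tilde\varphi$ and $\nabla\tilde\varphi$ are uniformly within $\zeta$ of $\varphi$ and $\nabla\varphi$;
- $\|\nabla\tilde\varphi(x+z)-\nabla\tilde\varphi(x)\|\le\|\Lambda z\|+\zeta\|z\|$;
- $\tilde\varphi=\tilde\varphi\circ P_V$ within distance $\delta$ of every $V\in\mathcal F$.

*Proof.* Close $\mathcal F$ under intersections, and process its members in order of increasing dimension. We maintain invariance of all members and a gradient-difference bound $\|\Lambda z\|+\zeta'\|z\|$. This bound does not increase when $z$ is projected onto a member of $\mathcal F$.

To process $V$, write $P=P_V$ and $r=\|x-Px\|$. Replace the current function $\varphi$ by
$$\varphi'=\varphi\circ P+\vartheta(r)(\varphi-\varphi\circ P).$$
Here $\vartheta$ increases smoothly from 0 near $r=0$ to 1 for $r\ge r_0$. Taking it to vary slowly in $\log r$ makes $|r\vartheta'|$ and $|r^2\vartheta''|$ as small as desired, for any $r_0>0$.

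Invariance gives $\nabla(\varphi\circ P)(x)=\nabla\varphi(Px)$. So $\varphi-\varphi\circ P$ is $O(r^2)$ and its gradient is $O(r)$, with constants depending only on the current smoothness. Moreover,
$$\nabla\varphi'=\vartheta\,\nabla\varphi(x)+(1-\vartheta)\nabla\varphi(Px)+(\varphi-\varphi\circ P)\nabla[\vartheta(r)].$$
Differentiating along segments shows that $\zeta'$ increases by an arbitrarily small amount. Values and gradients change by $O(r_0^2)$ and $O(r_0)$. Near $V$, we have $\varphi'=\varphi'\circ P$.

Now consider another $V'\in\mathcal F$. If $V'\supsetneq V$, it has not yet been processed, and the gradient formula shows that it remains invariant.

Otherwise, $V''=V\cap V'$ has already been processed. Within some fixed distance of $V''$, we have $\varphi(Px)=\varphi(P_{V''}x)=\varphi(x)$, so $\varphi'=\varphi$ there. For small $r_0$, this neighborhood contains all points within $r_0$ of both $V$ and $V'$. Hence $\varphi'=\varphi$ within $r_0$ of $V'$, which preserves the properties already established for $V'$. ∎

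**Proof of Lemma 2.** Apply Lemma 8 to each $\varphi_j$, with $\zeta=\alpha^3/2$ and the subspaces $\mathcal V(\mathcal S)$ of all $j$-closed states. Let $\delta\le1/2$ work for every $j$.

Let $d_0$ be the dimension of $x=(a,y)$. Let $O\in\mathbb R^{d\times d_0}$ be a uniformly random matrix with orthonormal columns. For a large $\Theta$ independent of $d$, define on $\mathbb R^d$
$$\hat f_j(x)=\tfrac12\|x\|^2+\beta(x/\Theta)\,\tilde\varphi_j(O^\top x).$$

Each $\tilde\varphi_j$ has bounded gradient, so the smoothness added by derivatives of the cutoff tends to zero as $\Theta\to\infty$. By (7), the instance is mean-square $L_0$-smooth with $L_0=C\lambda\sqrt\kappa$, and each component is $\sqrt\kappa L_0$-smooth.

For $\|x\|\ge10\Theta$, the quadratic term dominates, so the average $\hat F$ satisfies $\hat F(x)\ge\hat F(0)$ and $\|\nabla\hat F(x)\|\ge1$. Inside this ball, Lemma 6 applies up to the error $\zeta$. Thus the initial gap is at most $\ell+2$, and $\|\nabla\hat F(x)\|\ge\alpha^3/2$ whenever the $a^\ell$ part of $O^\top x$ has norm at most $1/2$.

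Fix the sets $D_i$ and the algorithm's random seed. Consider an ideal run in which the queries of agent $i$ in round $r$ are answered with $P_VO^\top$ in place of $O^\top$, where $V=\mathcal V(\mathcal S_{r,i})$. These subspaces do not depend on $O$, and each contains all subspaces from earlier rounds. Every such query $x$ is therefore determined by $OP_V$.

Conditional on $OP_V$, the restriction of $O$ to $V^\perp$ is a uniformly random isometry into $(OV)^\perp$. Hence, for $\|x\|\le20\Theta$,
$$\Pr\big(\|P_{V^\perp}O^\top x\|\ge\delta\ \big|\ OP_V\big)\le\frac{400\Theta^2d_0}{(d-d_0)\delta^2}.$$
The same bound holds for the output, with $V=\mathcal V(\mathcal S_R)$. Queries of larger norm receive identical answers from the ideal and true oracles.

Choose $d$ so large that, with probability at least $0.9$, none of these at most $Q+1$ events occurs. By Lemma 8, the true run then coincides with the ideal run.

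If there is no $R$-local play, Lemma 7 shows that the $a^\ell$ coordinates are orthogonal to $\mathcal V(\mathcal S_R)$. So the output either has norm greater than $20\Theta$, or its $a^\ell$ part has norm less than $\delta$. In both cases, $\|\nabla\hat F(\hat x)\|\ge\alpha^3/2$.

Finally, rescale arguments and values so that the smoothness bound becomes $L$ and the gap bound becomes $\Delta$. This multiplies squared gradient norms by $L\Delta/(L_0(\ell+2))$. Since $\lambda$ and $1/\alpha$ are polylogarithmic in $N$, Lemma 2 follows. ∎
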